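\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}{Question}
\newcommand{\G}{G^{r}_{n,p}}
\newcommand{\tG}{\widetilde G_n}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cl}{\underline{c}}
\newcommand{\cu}{\overline{c}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\epsilon}

\title{Bounds and asymptotics for the stability number of\\ recursive Markov random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The recursive Markov random graph $\G$ is a version of $G_{n,p}$ whose edges are generated by Markov chains with a decay parameter $r$. For fixed $p$ and $r<1$, Gupte and Zhu proved that its stability number is $\Omega(n/\log n)$ w.h.p., and asked whether the true order is sublinear. We show that it is linear, and bound its ratio to $n$ between two explicit constants that depend only on $r$. The upper constant comes from an ordinary differential equation. For every fixed $r\le1/100$ we prove that it is the exact limit. We also treat the other end of the range, where $r$ is close to $1$. Here $p$ and $r$ may vary with $n$, provided that $p$ stays away from $1$ and that $n$ times the smallest edge probability exceeds a large constant. Under these conditions we locate the stability number near its first moment threshold, and we evaluate that threshold. For fixed $p<1$ and small fixed $\gamma=1-r$, the stability number is w.h.p.\ $2\gamma n\,(\log\frac1\gamma-2\log\log\frac1\gamma+2-\log8+o_\gamma(1))$.

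\medskip\noindent\textbf{Keywords.} Independent sets, Inhomogeneous random graphs, Message passing, Hamilton--Jacobi equation, Second moment method

\noindent\textbf{MSC.} 05C80, 05C69, 60J10, 90C27
\end{abstract}

\section{Introduction}

A set of vertices of a graph $G$ is independent if it spans no edge, and the stability number $\alpha(G)$ is the largest size of such a set. This parameter is well understood for the random graph $G_{n,p}$. For constant $p$ it takes one of two values with high probability (w.h.p.) \cite{BE,Matula}, and this persists for $p>n^{-2/3+\eps}$ \cite{BH}. For $p=d/n$ with $d$ fixed, the ratio $\alpha/n$ converges \cite{BGT}. Karp and Sipser \cite{KS} found the limit for $d\le e$. Frieze \cite{Frieze} found its asymptotics for large $d$, which were sharpened by Dani and Moore \cite{DM}. For dense inhomogeneous random graphs, see \cite{DHM}.

Gupte and Zhu \cite{GZ} introduced a model in which the edges are both inhomogeneous and dependent. We give their definition with the marginal probabilities written out.

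\begin{definition}
Let $p,r\in(0,1]$ and $\gamma=1-r$. Put $p_1=p$ and $p_{j+1}=p_j(1-\gamma p_j)$. For $2\le i\le n$, let the \emph{rows} $(X^i_1,\dots,X^i_{i-1})$ be independent Markov chains on $\{0,1\}$ with
\[
\P\{X^i_1=1\}=p,\qquad \P\{X^i_{j+1}=1\mid X^i_j\}=p_j(1-\gamma X^i_j),
\]
so that $\P\{X^i_j=1\}=p_j$. The \emph{recursive Markov random graph} $\G$ has vertex set $[n]$, and $j<i$ are adjacent when $X^i_j=1$.
\end{definition}

The case $r=1$ is $G_{n,p}$. For fixed $p$ and $r<1$, the bounds given in \cite{GZ} are that w.h.p.
\begin{equation}\label{GZ}
\frac{\gamma}{2+\eps}\,\frac{n}{\log n}\le\alpha(\G)\le\Bigl(e^{-r}+\frac r{10}\Bigr)n .
\end{equation}
The lower bound is their main theorem, and their first open question is whether the true order is $o(n)$. We know of no later improvement. We show that the order is linear for every fixed $r<1$, find the exact constant for small $r$, and find sharp asymptotics near $r=1$.

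\paragraph{Outline.} Section~\ref{sec:results} states the results and discusses the methods. Section~\ref{sec:prelim} deals with the dependence between edges. Section~\ref{sec:tech} states three analytic lemmas, whose proofs are postponed to Section~\ref{sec:proofs}. The lower bounds for fixed $r$ are proved in Section~\ref{sec:lower} and the upper bound in Section~\ref{sec:upper}. Section~\ref{sec:near} treats $r$ close to $1$.

\paragraph{Notation.} Logarithms are natural, and w.h.p.\ means with probability tending to $1$ as $n\to\infty$. When $r<1$ we write $\lambda=1/\gamma$. A dot denotes a derivative with respect to the variable $\tau$.

\section{Summary of Results}\label{sec:results}

For $r<1$, let $U$ be the unique continuous nonnegative function on $[0,\infty)$ with
\begin{equation}\label{U}
U(z)=\int_z^\infty\frac{dt}{1+\gamma t\,e^{t+U(t)}}
\end{equation}
(see Lemma~\ref{ode}). Define two constants in $(0,1)$ by
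\[
\cl(r)=\exp\Bigl(-\int_0^\infty\frac{dt}{1+\gamma t\,e^{t}}\Bigr),\qquad \cu(r)=e^{-U(0)} .
\]
Our first result gains a factor of order $\log n$ over the lower bound in \eqref{GZ}, and answers the question of \cite{GZ} in the negative.

\begin{theorem}\label{bounds}
Fix $p\in(0,1]$, $r\in(0,1)$ and $\eps>0$. Then w.h.p.
\[
(\cl(r)-\eps)\,n\le\alpha(\G)\le(\cu(r)+\eps)\,n .
\]
\end{theorem}

The upper bound is attained when $r$ is small. Consider the system
\begin{equation}\label{sys}
\dot z=z+a,\qquad \dot a=-za,\qquad \ddot\phi-\dot\phi=a\phi\qquad(\tau\ge0),
\end{equation}
started from $z=0$, $a=\lambda\cu(r)$, $\phi=1$, $\dot\phi=0$. Call $r$ \emph{subcritical} if $\dot\phi(\tau)<\phi(\tau)$ for all $\tau\ge0$.

\begin{theorem}\label{exact}
Fix $p\in(0,1]$ and a subcritical $r\in(0,1)$. Then $\alpha(\G)/n$ converges in probability to $\cu(r)$. Every $r\in(0,1/100]$ is subcritical.
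\end{theorem}

In the third result $p$ and $r$ may depend on $n$. Put
\[
q=p_{n+1},\qquad b=-\log(1-q),\qquad d=nb,\qquad L=\log d,\qquad \theta=\frac{\gamma nq^2}{(1-q)b}.
\]
If $p$ stays away from $1$, then $q=(1+O(\frac{\log n}{n}))\,p/(1+\gamma pn)$ by Lemma~\ref{rec}. Let $\mu_k$ be the expected number of independent $k$-sets of $\G$, and let $k^*=\max\{k:\mu_k\ge1\}$. For $x\ge0$ define
\begin{equation}\label{J}
J(x)=\min_{\nu>0}\Bigl\{\nu-1-\int_0^1\log\bigl(\nu+x(1-s^2)\bigr)\,ds\Bigr\}.
\end{equation}

\begin{theorem}\label{near}
For every $\bar p<1$ there is $d_0$ with the following property. If $p=p(n)\in(0,\bar p]$ and $r=r(n)\in(0,1]$ satisfy $d\ge d_0$ for all large $n$, then w.h.p.
\[
|\alpha(\G)-k^*|\le1+\frac{5k^*L^2}{\sqrt d}
\]
and
\[
\alpha(\G)=\Bigl\lfloor1+\frac2b\Bigl(L-\log L+1-\log2+J(\theta L)+O\Bigl(\frac{\log L}{L}\Bigr)\Bigr)\Bigr\rfloor,
\]
where the implied constant depends only on $\bar p$. If $d\ge n^{2/3+\eps}$ for a fixed $\eps>0$, then w.h.p.\ $\alpha(\G)$ takes one of two consecutive values.
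\end{theorem}

\subsection{Some Consequences}

For $r=1$ we have $\theta=0$ and $J(0)=0$, and Theorem~\ref{near} gives the classical formulas of \cite{BE,Matula,Frieze}. It also shows how the logarithmic order at $r=1$ turns into the linear order at $r<1$.

\begin{corollary}
Fix $p\in(0,1)$. There is $\gamma_0>0$ such that the following hold w.h.p.
\begin{enumerate}
\item If $\gamma n\to c\in[0,\infty)$, then $\alpha(\G)=(2+o(1))\log n\big/\log\frac{1+cp}{1+cp-p}$.
\item If $(\log n)^2/n\le\gamma\le\gamma_0$ and $\ell=\log(1/\gamma)$, then
\[
\alpha(\G)=2\gamma n\Bigl(\ell-2\log\ell+2-\log8+O\Bigl(\frac{\log\ell}{\ell}\Bigr)\Bigr).
\]
\end{enumerate}
\end{corollary}
\begin{proof}
In the first case $q\to p/(1+cp)$. In the second, $\gamma d$ and $\theta$ are both $1+O(\ell^{-2})$. Apply Theorem~\ref{near} with the estimates for $J$ in Lemma~\ref{Jlem}.
\end{proof}

\subsection{Discussion}

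For fixed $r$, the graph $\G$ is close to the inhomogeneous random graph \cite{BJR} with kernel $\lambda/\min(x,y)$. The linear lower bound is the easy part of our results: it comes from the greedy algorithm run from vertex $n$ down to vertex $1$.

In the language of statistical physics, $\cu(r)$ is a replica-symmetric value. Upper bounds of this kind are usually proved by interpolation \cite{FL,PT}, which needs a convexity that fails here because the kernel is not positive semidefinite. Instead we add the vertices one at a time and compare the result with a Hamilton--Jacobi equation. The idea of working at a contact point, where a small perturbation forces concentration, is due to Mourrat \cite{Mourrat}, who used it for nonconvex Gaussian spin glasses. Turning concentration into an identity goes back to Ghirlanda and Guerra \cite{GG}. The step that adapts these ideas to our problem is a negative correlation inequality for the cost of deleting vertices (Claim~\ref{void}).

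The matching lower bound uses the tree recursion that underlies \cite{KS}, started from a fixed point in distribution as in \cite{AB}, and the closure argument for 2-satisfiability from \cite{EIS}. The proof of Theorem~\ref{near} follows Frieze's scheme \cite{Frieze} of a second moment estimate followed by concentration. The additional work is to handle the nonuniform position of a large independent set, which produces the term $J$.

We do not determine the exact constant for every fixed $r$. Rough numerical integration, which no proof uses, gives $(\cl,\cu)\approx(0.46,0.50)$ as $r\to0$ and $(0.35,0.40)$ at $r=1/2$, where \eqref{GZ} has the upper constant $0.66$. It also suggests that subcriticality ends near $r=0.04$.

\begin{question}
Is $\limsup\E\alpha(\G)/n<\cu(r)$ whenever $r$ is not subcritical?
\end{question}

\section{Preliminaries on $\G$}\label{sec:prelim}

The first lemma is a variant of the bounds on $p_j$ in \cite{GZ}.

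\begin{lemma}\label{rec}
We have $\gamma p_j\le1/j$ and $1/p_j=1/p+\gamma(j-1)+O\bigl(\gamma\log j/(1-\gamma p)\bigr)$.
\end{lemma}
\begin{proof}
The recurrence gives $1/p_{j+1}-1/p_j=\gamma+\gamma^2p_j/(1-\gamma p_j)$. Dropping the last term gives $1/p_j\ge\gamma j$. Substituting this into the last term and summing gives the second claim.
\end{proof}

For $r<1$, let $\tG$ be the graph on $[n]$ in which the pairs $j<i$ are edges independently, with probability $1-e^{-\lambda/j}$.

\begin{lemma}\label{couple}
For fixed $p$ and $r<1$, the quantity $(\alpha(\G)-\E\alpha(\tG))/n$ tends to $0$ in probability.
\end{lemma}
\begin{proof}
Generate each pair $j<i$ in both graphs from one uniform variable. For $j\ge2$ the outcomes differ with probability at most
\[
\gamma p_{j-1}^2+|p_{j-1}-1+e^{-\lambda/j}|=O(j^{-2}\log j).
\]
After the first $\lceil\sqrt n\rceil$ vertices are deleted, the graphs therefore differ in $O(\sqrt n\log n)$ pairs on average. Hence $\E|\alpha(\G)-\alpha(\tG)|=o(n)$. Changing one row changes the stability number by at most $1$, so its variance is at most $n$ by the Efron--Stein inequality.
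\end{proof}

Theorem~\ref{near} needs a more precise comparison. Set $p_0=p$.

\begin{lemma}\label{avoid}
Let $\gamma\le1/4$ and let $\mathcal F$ be a set of pairs $(j,i)$ with $j<i$. Then
\[
\prod_{(j,i)\in\mathcal F}(1-p_{j-1})\le\P\{\text{no pair in $\mathcal F$ is an edge}\}\le\prod_{(j,i)\in\mathcal F}(1-p_{j+1}).
\]
\end{lemma}
\begin{proof}
Condition on some of $X^i_1,\dots,X^i_{j-1}$ being zero. It suffices to show that the probability of $X^i_j=1$ then lies in $[p_{j+1},p_{j-1}]$. This is clear for $j\le2$. For $j\ge3$, the conditional probability of $X^i_{j-1}=1$ is at most $p_{j-2}$. So that of $X^i_j=1$ lies in $[p_{j-1}(1-x),p_{j-1}]$, where $x=\gamma p_{j-2}\le1/4$. With $y=\gamma p_{j-1}\in[3x/4,1/4]$, we have $p_{j+1}/p_{j-1}=1-y(1+(1-y)^2)\le1-x$.
\end{proof}

\section{Technical Lemmas}\label{sec:tech}

\subsection{The differential equation}

For $0\le\eps<1$ define the operator
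\[
T_\eps f(x)=\lambda\int_\eps^1\frac{f(y)}{\min(x,y)}\,dy .
\]

\begin{lemma}\label{ode}
Equation \eqref{U} has a unique continuous nonnegative solution, and $-1\le U'<0$. Moreover, the following hold.
\begin{enumerate}
\item[(a)] The function $\Phi(z)=\gamma\int_z^\infty U$ satisfies $\Phi-z\Phi'=e^{-z-U}$. In particular $\Phi(0)=\cu(r)$.
\item[(b)] There is a continuous $\rho:(0,1]\to(0,1)$ with $\rho=e^{-T_0\rho}$ and $\int_0^1\rho\,(1+\frac12T_0\rho)=\cu(r)$.
\item[(c)] If $r$ is subcritical and $0<\eps<1$, there are $\vartheta<1$ and a continuous $\psi\ge1$ on $[\eps,1]$ with $T_\eps(\rho\psi)\le\vartheta\psi$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{sub}
Every $r\in(0,1/100]$ is subcritical.
\end{lemma}

\subsection{The function $J$}

\begin{lemma}\label{Jlem}
The minimiser $\nu$ in \eqref{J} lies in $(0,1]$ and satisfies $\int_0^1ds/(\nu+x(1-s^2))=1$. We have $-1-\log(1+x)\le J(x)\le0$, and $|J(x)-J(x')|\le|\log(x/x')|$ for $x,x'>0$. For $x\ge1$ we have $J(x)=1-\log(4x)+O(e^{-x/2})$.
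\end{lemma}

\section{Lower Bounds}\label{sec:lower}

In this section and the next, $p$ and $r<1$ are fixed. By Lemma~\ref{couple}, it suffices to estimate $\E\alpha(\tG)$.

\subsection{Greedy algorithm}

\begin{proof}[\textbf{Proof of the lower bound in Theorem~\ref{bounds}}]
Scan the vertices of $\tG$ in the order $n,n-1,\dots,1$, and accept a vertex if it has no accepted neighbour. If $k$ vertices have been accepted before $j$, then $j$ is accepted with probability $e^{-\lambda k/j}$. By the differential equation method \cite{Wormald}, for fixed $x>0$ the number accepted in $[xn,n]$ is w.h.p.\ $(\sigma(x)+o(1))n$, where $\sigma'=-e^{-\lambda\sigma/x}$ and $\sigma(1)=0$.

Put $x=e^{-\tau}$ and $z=\lambda\sigma/x$. Then $\dot z=z+\lambda e^{-z}$, and the logarithm of $x(z+\lambda e^{-z})$ has $\tau$-derivative $-\lambda e^{-z}$. Integrating with respect to $z$ gives
\[
\sigma+xe^{-z}=\exp\Bigl(-\int_0^z\frac{dt}{1+\gamma te^t}\Bigr).
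\]
As $x\to0$ we have $z\to\infty$, and so $\sigma(x)\to\cl(r)$.
\end{proof}

\subsection{Independent sets from messages}

Suppose that each directed edge of a graph carries a message $m_{u\to v}\in\{0,1\}$. Call a vertex \emph{free} if all its incoming messages are $0$ and all its outgoing messages are $1$. Call an edge $uv$ a \emph{couple} if $m_{u\to v}=m_{v\to u}=1$ and all other messages into $u$ and $v$ are $0$. Couples are disjoint, and we write $v'$ for the partner of a coupled vertex $v$.

For coupled vertices $v\ne w$, write $v\Rightarrow w$ if $w'$ is adjacent to $v$. This holds if and only if $w'\Rightarrow v'$. Let $C(v)$ consist of $v$ and all vertices reachable from it along $\Rightarrow$. Call a coupled vertex $v$ \emph{good} if $C(v)$ contains no two partners.

\begin{lemma}\label{closure}
In a finite graph with any messages, $\alpha\ge\#\{\text{free vertices}\}+\frac12\#\{\text{good vertices}\}$.
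\end{lemma}
\begin{proof}
Start from $S=\emptyset$. While there is a good $v$ with $v,v'\notin S$, add $C(v)$ to $S$. The set $S$ stays closed under $\Rightarrow$. It never contains two partners, because $w\in C(v)$ and $w'\in S$ would give $v'\in C(w')\subseteq S$. It is independent, because adjacent $u,v\in S$ would give $v\Rightarrow u'$ and hence $u'\in S$. At the end $S$ meets every couple that has a good vertex. Finally, a free vertex is not coupled and has no free or coupled neighbour, so all free vertices can be added to $S$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{exact}}]
Given Lemma~\ref{sub} and the upper bound in Theorem~\ref{bounds}, we must show that $\liminf\E\alpha(\tG)/n\ge\cu(r)$ for subcritical $r$.

Fix $\eps\in(0,1)$, keep only the vertices $j>\eps n$, and give $j$ the type $j/n$. We use the standard branching process approximation \cite{BJR}: a ball of fixed radius around a uniform vertex converges in distribution, with its types, to the corresponding ball of a random tree. The root $o$ has a uniform type in $[\eps,1]$, and the types of the children of a vertex of type $x$ form a Poisson process on $[\eps,1]$ with intensity $\lambda\,dy/\min(x,y)$.

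In both the graph and the tree, give each vertex $u$ of type $x_u$ independent Bernoulli labels $\xi_u$ and $\chi_u$, with means $\exp(-\lambda\int_0^\eps\rho(y)\,dy/y)$ and $\rho(x_u)$ respectively. Define
\[
m^0_{u\to v}=\chi_u,\qquad m^{t+1}_{u\to v}=\xi_u\prod_{w\sim u,\ w\ne v}(1-m^t_{w\to u}).
\]

\emph{The messages converge on the tree.} Let $m^t$ be the message from a vertex of type $x$ to its parent. Lemma~\ref{ode}(b) gives $\E\xi_u\cdot e^{-T_\eps\rho}=\rho$ on $[\eps,1]$. By induction, $\P\{m^t=1\}=\rho(x)$ for all $t$. The events $\{m^t=1,m^{t+1}=0\}$ and $\{m^t=0,m^{t+1}=1\}$ therefore have the same probability, say $\delta_t(x)$.

For $t\ge1$, the first event means that $\xi=1$, that no child sends $1$ at time $t-1$, and that some child sends $0$ at time $t-1$ and $1$ at time $t$. By Poisson thinning,
\[
\delta_t=\rho\,(1-e^{-T_\eps\delta_{t-1}})\le\rho\,T_\eps\delta_{t-1}.
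\]
Since $\delta_0\le\rho$, Lemma~\ref{ode}(c) gives $\delta_t\le\vartheta^t\rho\psi$. By the Borel--Cantelli lemma, every upward message is almost surely eventually constant. The same follows for downward messages by induction on depth. The limiting messages satisfy the recursion.

\emph{The root is often free or good.} Use the limiting messages and let the root have type $x$. If $\xi_o=1$ and no incoming message is $1$, then $o$ is free. This has probability $\rho(x)$. If $\xi_o=1$ and exactly one incoming message is $1$, then $o$ is coupled. This has probability $\rho(x)T_\eps\rho(x)$.

A chain $o\Rightarrow v_1\Rightarrow\dots\Rightarrow v_k$ gives a walk $o,v_1',v_1,\dots,v_k',v_k$ that does not backtrack, and is thus a descending path. So all of $C(o)$ lies at even depth, and a coupled root is good. Each vertex of this path other than $o$ has $\xi=1$ and receives $0$ from all its children off the path. For a vertex of type $y$ this has probability $\rho(y)$. By the Mecke formula for Poisson processes, the expected number of such paths is at most
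\[
(A^{2k}1)(x)\le\vartheta^{2k}\psi(x),\qquad\text{where }Af=T_\eps(\rho f).
\]

\emph{Return to the graph.} Given $\zeta>0$, choose $k$ so that a chain of length $k$ starts at $o$ with probability at most $\zeta$. Then choose $t$ so that, with probability at least $1-\zeta$, all messages within distance $2k+2$ of $o$ equal their limits at time $t$. For the messages at time $t$, consider the events that $o$ is free, and that $o$ is coupled and starts no chain of length $k$. Both are determined by a labelled ball of bounded radius. If that ball is a tree, the second event implies that $o$ is good. Local convergence and Lemma~\ref{closure} give
\[
\liminf\frac{\E\alpha(\tG)}n\ge\int_\eps^1\rho\,\Bigl(1+\frac12T_\eps\rho\Bigr)-2\zeta .
\]
Let $\zeta\to0$ and then $\eps\to0$. The right side tends to $\cu(r)$ by monotone convergence and Lemma~\ref{ode}(b).
\end{proof}

\section{Upper Bound}\label{sec:upper}

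\subsection{Proof of the upper bound in Theorem~\ref{bounds}}

Fix $\eps\in(0,1)$ and put
\[
n_0=\lceil\eps n\rceil,\qquad \ell_j=\frac\lambda j,\qquad \Lambda=1+\lambda\log\frac1\eps,\qquad \eta=\frac{\eps}{4\Lambda},\qquad \delta=\frac{\eta}{2\Lambda}.
\]
Then $\sum_{n_0<j\le n}\ell_j\le\Lambda$. The constants in the error terms of this section depend only on $\eps$ and $r$.

Attach two independent Poisson processes to each vertex $j>n_0$ of $\tG$. The first has rate $\ell_j$ on $[0,\infty)$, and $j$ is \emph{alive} at time $s$ if this process has no point in $[0,s]$. The second has rate $\delta n\ell_j$ on $[0,1]$, and its points are the \emph{marks} of $j$. For $y\in[0,2\eta]$, give $j$ the weight
\[
1-\sum_{\text{marks $t$ of $j$}}(t+y)\ \le\ 1 .
\]
Let $M(m,s,y)$ be the largest weight of an independent set of vertices in $(n_0,m]$ that are alive at time $s$. Put $F=\E M$ and $\Psi(m,s)=m\Phi(\lambda s/m)$. By Lemma~\ref{ode}(a),
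\begin{equation}\label{HJ}
\partial_s\Psi=-U(z),\qquad\partial_m\Psi=e^{-z-U(z)},\qquad\text{where }z=\lambda s/m .
\end{equation}
For integers $n_0\le m\le n$, and for $s\ge\sqrt n$ and $y\in[0,2\eta]$, define
\[
\Xi(m,s,y)=F(m,s,y)-\Psi(m,s)-\eps m-n(y-\eta)^2 .
\]
We will show that $\Xi\le0$ for large $n$. This suffices. Indeed, discarding the first $n_0$ vertices, the dead vertices and the marked vertices then gives
\[
\E\alpha(\tG)\le F(n,\sqrt n,\eta)+n_0+\Lambda\sqrt n+\delta\Lambda n\le(\cu(r)+3\eps+o(1))\,n .
\]

Suppose that $\sup\Xi>0$. Since $F\to0$ as $s\to\infty$ and $F(n_0,\cdot,\cdot)=0$, the supremum is attained at a point $(m+1,s,y)$ with $m\ge n_0$. The function $F$ is $\delta\Lambda n$-Lipschitz in $y$, so $|y-\eta|\le\eta/2$. The increments of $F$ and $\Psi$ in $m$ lie in $[0,1]$, and hence
\begin{equation}\label{contact}
\Xi(m,s',y')\le\Xi(m,s,y)+2\qquad\text{for all }s'\ge\sqrt n,\ y'\in[0,2\eta].
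\end{equation}

From now on we work in the system $(m,s,y)$. We put $z=\lambda s/m$, and sums over $j$ run over $(n_0,m]$. For a vertex set $D$, let $h_D$ be the decrease in $M$ caused by deleting $D$. Write $h_j=h_{\{j\}}\in[0,1]$ and
\[
u=\sum_j\ell_j\,\E h_j=-\partial_sF(m,s,y).
\]
Let $D_\tau$ contain each $j$ with probability $1-e^{-\tau\ell_j}$, independently of everything else.

\begin{claim}\label{slope}
$u\ge U(z)-o(1)$.
\end{claim}

\begin{claim}\label{void}
$\E(1-h_{D_1})^+\le e^{-u}+\eps/2+o(1)$.
\end{claim}

The neighbourhood of $m+1$ in $(n_0,m]$ is distributed as $D_1$, and the weight of $m+1$ is at most $1$. So the claims give
\[
F(m+1,s,y)-F(m,s,y)\le e^{-\lambda s/(m+1)}\,\E(1-h_{D_1})^+\le e^{-z-U(z)}+\eps/2+o(1).
\]
By \eqref{HJ}, $\Psi(m+1,s)-\Psi(m,s)=e^{-z-U(z)}+o(1)$. These errors are uniform in $s$, because $e^{-z}$ and $e^{-z-U(z)}$ are Lipschitz functions of $\log z$. Thus $\Xi(m+1,s,y)\le\Xi(m,s,y)-\eps/2+o(1)$, which contradicts maximality. This proves the upper bound, subject to the two claims.\qed

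\subsubsection{Proof of Claim~\ref{slope}}

Let $s\le s'\le s+\log n$. The total numbers of killing points up to times $s$ and $s'$ are Poisson with means $s\sum\ell_j$ and $s'\sum\ell_j$. Their total variation distance is $O(\log n/\sqrt s)=o(1)$. Given the total, the vertices carrying these points have the same law at both times. Since $0\le\sum\ell_jh_j\le\Lambda$, it follows that $\partial_sF(m,s',y)=-u+o(1)$. Also $\partial_s\Psi(m,s')=-U(z)+o(1)$, because $|U'|\le1$. Now \eqref{contact} at $(s+\log n,y)$ gives $(U(z)-u+o(1))\log n\le2$.\qed

\subsubsection{Proof of Claim~\ref{void}}

Let $S^*$ be an optimal set, chosen by a fixed rule. Let $N'$ be the number of marks on $S^*$, and $N$ the number of marks on the rest of $(n_0,m]$.

We first show that $N$ is concentrated. Put $\zeta=n^{-1/4}$ and suppress the arguments $m,s$. Using $S^*$ as a candidate at $y\pm\zeta$ gives
\[
\frac{M(y)-M(y+\zeta)}{\zeta}\le N'\le\frac{M(y-\zeta)-M(y)}{\zeta}.
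\]
By \eqref{contact}, the expectations of the two sides differ by at most $2n\zeta+4/\zeta$. Changing the row and the two processes of one vertex changes $M$ by at most $1$. So $\operatorname{Var}M\le n$ by the Efron--Stein inequality, and $\E|N'-\E N'|=O(n^{3/4})$. As $N+N'$ is Poisson with mean at most $n$, we obtain
\begin{equation}\label{conc}
\E|N-\E N|=o(n).
\end{equation}

Let $f$ be a bounded function of the system and of $D=D_\tau$. The Mecke formula gives
\begin{equation}\label{mecke}
\frac{\E[Nf]}{\delta n}=\sum_j\ell_j\int_0^1\E\bigl[\mathbf 1\{j\notin S^*_{j,t}\}\,f_{j,t}\bigr]\,dt,
\end{equation}
where the subscript means that a mark $t$ has been added at $j$. After this addition, the best set avoiding $j$ has weight $M-h_j$. The best set containing $j$ has weight at most $M-t-y$, with equality if $h_j>0$. Hence, apart from one value of $t$, we have $j\notin S^*_{j,t}$ exactly when $t+y>h_j$. The set of such $t\in[0,1]$ has measure between $1-h_j$ and $1-h_j+2\eta$. Taking $f=1$ gives
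\begin{equation}\label{meanN}
\frac{\E N}{\delta n}\le\sum_j\ell_j-u+\frac\eps2 .
\end{equation}

Now take $f=(1-h_D)^+$. When $t+y>h_j$, the new optimum is $M-h_j$, and after deleting $D$ it is at least $M-h_{D\cup\{j\}}$. So $f_{j,t}\ge(1-h_{D\cup\{j\}}+h_j)^+$. Since $h_{D\cup\{j\}}\ge h_j$, we get
\[
\int_0^1\mathbf 1\{j\notin S^*_{j,t}\}\,f_{j,t}\,dt\ \ge\ (1-h_j)\bigl(1-(h_{D\cup\{j\}}-h_j)\bigr)^+\ \ge\ (1-h_{D\cup\{j\}})^+ .
\]
Put $g(\tau)=\E(1-h_{D_\tau})^+\in[0,1]$. By \eqref{conc}, \eqref{mecke} and \eqref{meanN}, uniformly in $\tau$,
\[
\dot g(\tau)=\sum_j\ell_j\bigl(\E(1-h_{D_\tau\cup\{j\}})^+-g(\tau)\bigr)\le-u\,g(\tau)+\frac\eps2+o(1).
\]
Integrating from $g(0)=1$ proves the claim.\qed

\section{The Transition at $r=1$}\label{sec:near}

We now assume the hypotheses of Theorem~\ref{near}. Positive constants $c,C$ and implied constants depend only on $\bar p$, and $d_0$ is large. We have $q\le b\le Cq$ and $\gamma q\le1/n$. Hence $\theta\le C$ and $\gamma\le C/d\le1/4$.

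\subsection{Weights}

Put $b_j=-\log(1-p_{j+1})$, so that $b_n=b$. For $S\subseteq[n]$ let
\[
H(S)=\sum_{j,i\in S,\ j<i}b_j .
\]
The sets $V=\{j\in[n]:b_j\le10b\}$ and $V'=\{j\in[n]:b_j\le2b\}$ are intervals ending at $n$. The recurrence gives
\[
\frac{\gamma p_{j+1}^2}{1-p_{j+2}}\le b_j-b_{j+1}\le\frac{\gamma p_{j+1}^2}{1-p_{j+1}}.
\]
So these differences are at least $\theta b/n$ for $1\le j<n$, and they are $O(\theta b/n)$ within distance $2$ of $V$. It follows that a vertex $j=n-tn$ lies in $V'$ when $\theta t\le c$, and in particular $|V'|\ge cn$. For $j\in V$ we also get $p_{j+1}=q(1+O(\theta t))$. Substituting this back and summing gives
\begin{equation}\label{lin}
b(1+\theta t)\le b_j\le b(1+\theta t+C\theta^2t^2)\qquad(j=n-tn\in V).
\end{equation}

For an integer $k$ write $w=bk/2$, and let $\K=\{k:L-3\log L\le w\le L\}$. For $k\in\K$ we have $k/n\le2L/d$ and $k\ge nL/d\ge c\log n$. Define
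\[
Z_k=\sum_{S\subseteq V,\ |S|=k}e^{-H(S)} .
\]

\subsection{First moment}

\begin{lemma}\label{mu}
For $k\in\K$ we have $\mu_k\le e^{Ck/d}Z_k+e^{-k}$. The expected number of independent $k$-subsets of $V$ is at least $e^{-CL^2/d}Z_k$.
\end{lemma}
\begin{proof}
By Lemma~\ref{avoid}, a $k$-set $S$ is independent with probability at most $e^{-H(S)}$. If $S\subseteq V$, the probability is at least $e^{-H(S)-Ck^2b/n}$, which gives the second claim.

Sets with $\sum_{j\in S}b_j>2bk$ have $H(S)\ge bk(k-1)$. They contribute at most $\binom nke^{-bk(k-1)}\le e^{-k}$ to $\mu_k$. Take any other $k$-set $S$, with $i$ vertices outside $V$. Replace these by any $i$ vertices of $V'\setminus S$, and call the result $S'$. A pair consisting of a new vertex and $j\in S'$ has weight at most $b_j+b$. Therefore
\[
H(S')\le H(S\cap V)+3bki,\qquad H(S)\ge H(S\cap V)+5b(k-1)i,
\]
and so $H(S)\ge H(S')+bki$. Each $S$ gives at least $\binom{|V'|-k}{i}\ge C^{-i}\binom ni$ sets $S'$, and each $S'$ arises from at most $\binom ki\binom ni$ sets $S$. Summing over $i$, these sets contribute at most $(1+Ce^{-bk})^kZ_k\le e^{Ck/d}Z_k$.
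\end{proof}

\begin{lemma}\label{Z}
For $k\in\K$,
\[
\frac1k\log Z_k=\log\frac{en}k-\frac{b(k-1)}2+J(\theta w)+O\Bigl(\frac{\log L}L\Bigr).
\]
\end{lemma}
\begin{proof}
Let $x=\theta w$ and let $\nu$ be the minimiser in \eqref{J}.

\emph{Upper bound.} Write the elements of $S$ as $n-t_ln$, where $0\le t_1<\dots<t_k<1$, and set $t_0=0$. By \eqref{lin},
\[
H(S)\ge b\binom k2+kx\sum_{l=1}^kA_l\,(t_l-t_{l-1}),\qquad A_l=\frac{(k-l+1)(k+l-2)}{k^2}.
\]
Multiply $e^{-H(S)}$ by $e^{k\nu(1-t_k)}\ge1$ and sum over each gap $t_l-t_{l-1}\in\{0,\frac1n,\frac2n,\dots\}$. This gives
\[
Z_k\le e^{k\nu-b\binom k2}\prod_{l=1}^k\Bigl(1+\frac{n}{k(\nu+xA_l)}\Bigr).
\]
Dropping the $1$ changes each factor by a ratio $1+O(L^2/d)$. For $s\in(\frac{l-1}k,\frac lk)$, the logarithms of $\nu+xA_l$ and $\nu+x(1-s^2)$ differ by at most
\[
\Bigl|\log\frac{A_l}{1-s^2}\Bigr|\le\log\Bigl(1+\frac1{k(1-s)}\Bigr)+O(1/k).
\]
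The right side has integral $O(\log k/k)=O(\log L/L)$ over $(0,1)$, and the upper bound follows.

\emph{Lower bound.} Define
\[
Q(s)=\int_0^s\frac{dv}{\nu+x/L+x(1-v^2)} .
\]
Then $Q(1)\le1$ and $\theta Q(s)\le w^{-1}\min\{\log\frac1{1-s},\,\log(L+1)\}$. For $\mathbf t\in[0,Q(1))^k$ with sorted entries $t_{(1)}\le\dots\le t_{(k)}$, let
\[
S(\mathbf t)=\{\,n-\lfloor(n-k)t_{(l)}\rfloor-l+1:\ 1\le l\le k\,\}.
\]
This is a $k$-subset of $V'$, and the preimage of any set has volume at most $k!/(n-k)^k$. Hence
\[
Z_k\ge\frac{(n-k)^k}{k!}\int e^{-H(S(\mathbf t))}\,d\mathbf t .
\]
Let the coordinates of $\mathbf t$ be independent copies of $Q(s)$, with $s$ uniform on $[0,1]$. By Jensen's inequality, the logarithm of the integral is at least $k\int_0^1\log Q'-\E H(S(\mathbf t))$. Here
\[
\int_0^1\log Q'\ge-\int_0^1\log(\nu+x(1-s^2))\,ds-\int_0^1\log\Bigl(1+\frac1{L(1-s)}\Bigr)ds,
\]
and the last integral is $O(\log L/L)$. Let $Y$ be the larger of two coordinates. Then $\E(\theta Y)^2=O(L^{-2})$, and Lemma~\ref{Jlem} gives
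\[
x\,\E Y=\int_0^1x(1-s^2)Q'(s)\,ds\le1-\nu .
\]
By \eqref{lin}, $\E H(S(\mathbf t))/k\le b(k-1)/2+1-\nu+O(1/L)$. Stirling's formula completes the proof.
\end{proof}

\subsection{Second moment}

\begin{lemma}\label{second}
Let $k\in\K$, let $\Gamma=kL^2/d$, and let $N$ count the independent $k$-subsets of $V$. Then
\[
\E N^2\le\bigl(e^{C\Gamma}+2e^{-k/2}\bigr)Z_k^2+2\exp\bigl(CkL^{5/2}/\sqrt d\bigr)Z_k .
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{avoid},
\[
\E N^2\le\sum_Se^{-H(S)}\sum_{S'}e^{-H(S')+H(S\cap S')},
\]
where both sums are over $k$-subsets of $V$. Let $\pi$ be the probability measure $e^{-H(S')}/Z_k$ on these subsets. We claim that every $R\subseteq V$ satisfies
\begin{equation}\label{spread}
\pi\{R\subseteq S'\}\le\sigma^{|R|},\qquad\text{where }\sigma=CL^2/d .
\end{equation}
Take $v\in R$ and an interval $I\subseteq V$ of $\lceil n/L\rceil$ vertices containing $v$. For $S'\supseteq R$, replacing $v$ by a vertex of $I\setminus S'$ changes $H$ by $O(kb/L)=O(1)$. There are at least $n/(2L)$ choices, and each resulting set arises at most $k$ times. So $\pi\{R\subseteq S'\}\le(CkL/n)\,\pi\{R\setminus\{v\}\subseteq S'\}$, and \eqref{spread} follows by induction.

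Fix $S$ and split the inner sum according to $i=|S\cap S'|$.

\emph{Case $i\le k/40$.} We have $H(S\cap S')\le5bi^2\le10Li^2/k$. By \eqref{spread}, overlap $i$ contributes at most $Z_k\binom ki\sigma^ie^{10Li^2/k}$. The terms with $i\le k/L$ sum to at most $Z_k\exp(e^{10}k\sigma)\le Z_ke^{C\Gamma}$. Each other term is at most $Z_k(eL\sigma d^{1/4})^i\le Z_kd^{-i/2}$, and these sum to at most $2e^{-k/2}Z_k$.

\emph{Case $i>k/40$.} Put $m=k-i$. Every pair has weight at least $b$, so overlap $i$ contributes at most
\[
\binom km\binom nm\exp\Bigl(-b\binom k2+b\binom i2\Bigr)\le\frac{(Ckn)^m}{m!^2}\,e^{-wm(2-m/k)} .
\]
For $m\le k/L$ this is at most $(Ckne^{-2w})^m/m!^2$. These terms sum to at most
\[
\exp(2\sqrt{Ckn}\,e^{-w})\le\exp(CkL^{5/2}/\sqrt d).
\]
For $k/L<m<39k/40$, the term is at most $(CLd\,e^{-41w/40})^m\le2^{-m}$, and these sum to at most $1$.
\end{proof}

\subsection{Proof of Theorem~\ref{near}}

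For $k\in\K$ we have $Z_{k+1}\le\frac n{k+1}e^{-bk}Z_k\le e^{-L/2}Z_k$. So the piecewise linear interpolation of $\log Z_k$ on $\K$ has slope at most $-L/2$. By Lemmas~\ref{Z} and~\ref{Jlem}, it has a zero $\kappa$, and
\begin{equation}\label{kappa}
\kappa=1+\frac2b\Bigl(L-\log L+1-\log2+J(\theta L)+O\Bigl(\frac{\log L}L\Bigr)\Bigr).
\end{equation}
Put $\Delta=\kappa L^2/\sqrt d+(\log L)/L$. Then $b\Delta=O(\log L/L)$, while $b\kappa/2$ lies between $L-2\log L-C$ and $L-\log L+C$. Thus all integers within $\Delta+1$ of $\kappa$ belong to $\K$. We show that $k^*$, and w.h.p.\ $\alpha=\alpha(\G)$, lie in
\begin{equation}\label{window}
(\kappa-\Delta-1,\ \kappa+\Delta].
\end{equation}
Passing to subsequences, we may assume that $L$ is bounded or tends to infinity. In either case $\Delta L\to\infty$, because $\kappa\to\infty$.

If $k\in\K$ and $k>\kappa+\Delta$, then Lemma~\ref{mu} gives $\mu_k\le e^{Ck/d-\Delta L/2}+e^{-k}=o(1)$. If $w>L$, then $\mu_k\le\binom nke^{-b\binom k2}<1$. This gives the upper end of \eqref{window} for both quantities.

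Now let $k=\lfloor\kappa-\Delta/2\rfloor$, so that $Z_k\ge e^{\Delta L/4}$. Lemma~\ref{mu} gives $\mu_k\ge1$, and hence $k^*\ge k$. Since $\Delta L/8\ge CkL^{5/2}/\sqrt d$, Lemmas~\ref{mu} and~\ref{second} give
\[
\P\{\alpha\ge k\}\ge\frac{(\E N)^2}{\E N^2}\ge(1-o(1))\,e^{-C\Gamma}.
\]
If $\Gamma\to0$, this gives the lower end of \eqref{window}. Otherwise we may assume that $\Gamma$ stays away from $0$, and then $\Gamma L^2\to\infty$. The rows are independent, changing one of them changes $\alpha$ by at most $1$, and an independent $k$-set is certified by $k$ rows. Talagrand's inequality \cite[Theorem~7.7.1]{AS} therefore gives
\[
\P\{\alpha\le k-t\}\,\P\{\alpha\ge k\}\le e^{-t^2/(4k)}\qquad(t>0).
\]
Take $t=\Delta/2$. Since $\Delta^2/k\ge\Gamma L^2$, we get $\P\{\alpha\le k-\Delta/2\}\le2e^{C\Gamma-\Gamma L^2/16}=o(1)$. This proves \eqref{window}.

The explicit formula follows from \eqref{kappa} and \eqref{window}. Next, w.h.p.\ the integers $\alpha$ and $k^*$ differ by less than $1+2\Delta$. If $\Delta\le1/2$, they differ by at most $1$. Otherwise $2\Delta\le4\kappa L^2/\sqrt d\le5k^*L^2/\sqrt d$. Finally, if $d\ge n^{2/3+\eps}$, then $\Delta\to0$ and \eqref{window} contains at most two integers.\qed

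\section{Proofs of the Technical Lemmas}\label{sec:proofs}

\begin{proof}[\textbf{Proof of Lemma~\ref{ode}}]
For $u\ge0$, the function $1/(1+\gamma te^{t+u})$ and the absolute value of its $u$-derivative are at most $1/(1+\gamma te^t)$, which is integrable. Picard iteration from infinity therefore gives existence and uniqueness. It is clear that $-1\le U'<0$ and that $U$ decays exponentially.

(a) By \eqref{U}, $(1+U')e^{-z-U}=-\gamma zU'$. So both sides of the identity have derivative $\gamma zU'$, and both vanish at infinity.

(b) Let $z(\tau)$ solve $\dot z=z+a$ with $z(0)=0$, where $a=\lambda e^{-z-U(z)}$. Since $U'=-a/(z+a)$, we have $\frac d{d\tau}U(z)=-a$ and $\dot a=-za$. So $(z,a)$ is the solution in \eqref{sys}. Put $x=e^{-\tau}$ and $\rho(x)=\gamma a(\tau)$. Then
\[
U(z)=\int_\tau^\infty a=\lambda\int_0^x\frac{\rho(y)}y\,dy,\qquad z=\int_0^\tau e^{\tau-s}a(s)\,ds=\frac\lambda x\int_x^1\rho .
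\]
Thus $T_0\rho=z+U(z)=-\log\rho$. By the symmetry of the kernel, $\frac12\int_0^1\rho\,T_0\rho=\int_0^1\rho z\,dx$. Since $(x\rho)'=\rho(1+z)$, the integral in (b) equals $\rho(1)=\cu(r)$.

(c) We have $\dot\phi(\tau)=\int_0^\tau e^{\tau-s}a\phi\,ds$, so $\phi\ge1$. The derivative of $\phi-\dot\phi$ is $-a\phi$. With $\psi(x)=\phi(\tau)$ and $\tau_1=\log(1/\eps)$, this gives
\[
T_\eps(\rho\psi)(x)=\int_\tau^{\tau_1}a\phi+\int_0^\tau e^{\tau-s}a\phi\,ds=\psi(x)-\bigl(\phi(\tau_1)-\dot\phi(\tau_1)\bigr).
\]
The constant subtracted is positive, and $\psi$ is bounded on $[\eps,1]$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{sub}}]
We show that $r\le1/100$ forces $a(0)\le0.514$, and then that $\dot\phi<\phi$.

\emph{Step 1.} The function $y=U-\log\lambda$ solves $y'=-1/(1+ze^{z+y})$, which does not involve $\lambda$, and it tends to $-\log\lambda$. Solutions do not cross, so $a(0)=e^{-y(0)}$ increases with $\lambda$.

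Consider the solution $(z,a)$ of the first two equations of \eqref{sys} that starts at $(0,0.514)$. Put $u(\tau)=\int_\tau^\infty a$. Then $ae^{z+u}$ is a constant $\lambda_*$, and $u$, as a function of $z$, solves \eqref{U} with $\gamma=1/\lambda_*$. It suffices to prove that $\lambda_*>100/99$. Put
\[
s=1.05-2a\ge0.022,\qquad P=z+2+s,\qquad Q=z+1-\frac{1-a}P\ge\frac12 .
\]
Using $\dot P=z+a+2za$, we find
\[
Q^2-zQ-\dot Q=\frac{1-a}{P^2}\Bigl[\frac{a}{1-a}\,z(z+0.1-s)+0.05z+s^2+3s-0.05\Bigr].
\]
The bracket is positive, because $a/(1-a)<2$, $z(z-s)\ge-s^2/4$ and $3s>0.05$. Hence
\[
-\frac d{d\tau}\frac aQ=\frac{a(zQ+\dot Q)}{Q^2}\le a .
\]
As $Q(0)=1-0.486/2.022<0.76$, integration gives $u(0)\ge0.514/0.76>0.6763$. Since $\log2<0.6932$,
\[
\lambda_*=0.514\,e^{u(0)}>1.028\,(1+0.6763-0.6932)>1.0106>100/99 .
\]

\emph{Step 2.} Now let $r\le1/100$ and take the solution of \eqref{sys}. Then $a\le0.514$ throughout, and $a(z+2)\le\lambda(z+2)e^{-z}<4$. Put
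\[
B=3z+4.112,\qquad\omega=\frac1{2z+4}-\frac{2a}{B}.
\]
We have $\omega(0)\ge0$ and $\omega\le1/4$. Differentiation gives
\[
E:=\dot\omega-(2z+3)\omega+1-2a=\frac{4-2a}{(2z+4)^2}-2a\,\frac{1.112B-3(z+a)}{B^2}.
\]
The last numerator is at most $4.573+0.336z-3a$, and
\[
\Bigl(\frac B{2z+4}\Bigr)^2=\Bigl(1.028+\frac{0.472z}{z+2}\Bigr)^2\ge1.056+\frac{0.97z}{z+2}.
\]
Therefore
\[
B^2E\ge(4.224-11.258a+6a^2)+z\Bigl(\frac{2.88}{z+2}-0.672a\Bigr).
\]
The first term decreases on $[0,0.514]$ and exceeds $0.02$ at $0.514$. The second is nonnegative because $a(z+2)<4$. So $E>0$.

Finally put $W=z+1-\omega>0$ and $R=a/(z+a/W)>0$. Differentiating once more gives
\[
-\dot R-R(1-R)-a=\frac{R^2}{W^2}\,(E+2\omega^2)>0,\qquad R(0)=1-\omega(0)\le1 .
\]
The function $\chi=1-\dot\phi/\phi$ satisfies $-\dot\chi-\chi(1-\chi)-a=0$ and $\chi(0)=1$. By the comparison principle for scalar differential equations, $\chi\ge R>0$ for all $\tau$.
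\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{Jlem}}]
The expression in \eqref{J} is convex in $\nu$. Its derivative $1-\int_0^1ds/(\nu+x(1-s^2))$ tends to $-\infty$ as $\nu\to0$ and is nonnegative at $\nu=1$. This proves the claim about the minimiser. Taking $\nu=1$ gives $J\le0$, and $\nu\le1$ gives $J\ge-1-\log(1+x)$. The bound on $|J(x)-J(x')|$ holds because the integrand is $1$-Lipschitz in $\log x$.

Since $\int_0^1\log(1-s^2)\,ds=\log4-2$, letting $\nu\to0$ gives $J(x)\le1-\log(4x)$. At the minimiser we have $1\le x^{-1}\log(1+x/\nu)$, so $\nu/x\le1/(e^x-1)$. Using $\log(1+y)\le\sqrt y$, we conclude that
\[
J(x)\ge1-\log(4x)-\int_0^1\log\Bigl(1+\frac{\nu}{x(1-s)}\Bigr)ds\ge1-\log(4x)-\frac{2}{\sqrt{e^x-1}}.\qedhere
\]
\end{proof}

\end{document}
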